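# The Limits of Incremental Pruning: Conditional Lower Bounds for Exact POMDP Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact dynamic programming for partially observable Markov decision processes (POMDPs) repeatedly prunes the cross sum of $k$ sets of at most $n$ vectors. If $N$ vectors survive, the restricted region form of incremental pruning solves linear programs with $O(Nkn^2+N^2k)$ constraints in all. We show that no algorithm can lower the exponent of $k$ or $n$ in a running time of $Nkn^2$, assuming that exhaustive search cannot be beaten for $\forall\exists$-quantified CNF formulas of unbounded width. For fixed $k\ge2$, this assumption places the optimal exponent of $n$ per surviving vector between $2-1/k$ and $2$. Under the weaker assumption for unquantified formulas, the optimal worst-case exponent is exactly $k+1$. These bounds allow any polynomial dependence on the number of states.

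## 1 INTRODUCTION

An agent in a partially observable Markov decision process (POMDP) bases its decisions on an information state, which is a probability distribution over the states of the world. Its finite-horizon value functions are maxima of finitely many linear functions and are stored as sets of vectors. To extend the horizon, an exact algorithm forms one set for each action and observation. For each action, it then determines which sums of one vector per observation are best at some information state. This step is called *pruning a cross sum*.

Suppose there are $k$ observations, each set has at most $n$ vectors, and $N$ sums survive. The witness algorithm (Littman, Cassandra, & Kaelbling 1996) and incremental pruning (Zhang & Liu 1997) take time polynomial in the input size and $N$. Cassandra, Littman, and Zhang (1997) showed that incremental pruning solves $O(Nkn)$ linear programs. Their restricted region (RR) variant brings the total number of constraints down to
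$$O(Nkn^2+N^2k). \tag{1}$$
They asked for a sharper analysis of RR, and whether another variant could do consistently better. Feng and Zilberstein (2004) obtained $O(Nk^2n^2)$, which removes the second term when $k$ is fixed. Reverse search has a similar cost for the vertices of a Minkowski sum (Fukuda 2004). All of these bounds charge at least $n^2$ for each output vector.

The lower bounds we know of concern other problems. Littman, Cassandra, and Kaelbling (1996) gave evidence that a complete update is not output-polynomial, but that difficulty comes from the choice among actions. There are conditional quadratic bounds for Pareto sums of two sets (Funke et al. 2024; Gokaj & Künnemann 2025). These concern componentwise domination, and they do not exceed the number of candidate sums.

In this paper, we give evidence that the first term of Equation 1 is inherent in the problem. Our bounds apply to the running time of any algorithm, whether or not it uses linear programming. They rest on two hypotheses about CNF formulas of unbounded width, stated in Section 2.2. Table 1 summarizes the results.

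Table 1: Lower bounds, up to an arbitrarily small loss in the exponent. The first three rows allow any polynomial factor in the number of states $d$.

| Setting | Lower bound | Hypothesis | Compare with |
|---|---|---|---|
| fixed $k\ge2$ | $Nn^{2-1/k}$ | $\forall\exists$-CNF | upper bound $Nn^2$ |
| $k$ an integer power of $n$ | $Nkn^2$ | $\forall\exists$-CNF | first term of Equation 1 |
| fixed $k\ge2$, worst case | $n^{k+1}$ | CNF | upper bound $n^{k+1}$ |
| $k$ as in row 2, $d$ a power of $n$ | $Nknd$ | CNF | $Nkn$ linear programs |

## 2 CROSS SUMS

Let there be $d$ states. For an information state $x$ and a set of states $T$, write $x(T)=\sum_{s\in T}x(s)$. The indicator vector of $T$ is $\mathbf 1_T$, and $\mathbf 1$ is the all-ones vector.

The cross sum $A_1\oplus\cdots\oplus A_k$ is the set of all sums of one vector from each $A_z$. For a finite set $A$, let $\mathrm{purge}(A)$ consist of the vectors that strictly beat all others in $A$ at some information state. Our problem is to compute
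$$\mathrm{purge}(A_1\oplus\cdots\oplus A_k),$$
given sets of at most $n$ vectors with $L$-bit integer entries. We call the output vectors *winners* and write $N$ for their number.

Call $x$ *regular* if every $A_z$ has a unique best vector at $x$. The winners are exactly the sums of the best vectors at regular information states. Indeed, such a sum strictly beats every other, while a tie within one set produces two distinct best sums.

### 2.1 KNOWN UPPER BOUNDS

The notation $O^*$ hides factors polynomial in $d$, $L$, and $\log(kn)$. The ellipsoid method solves a linear program with $d+1$ variables and $t$ constraints in time $O^*(t)$, so constraint counts translate into time.

The intersection-based algorithm of Feng and Zilberstein (2004) solves $O(Nkn)$ programs with $O(kn)$ constraints each, and so takes time $O^*(Nk^2n^2)$. For fixed $k$, solving one such program for every combination takes time $O^*(n^{k+1})$. For two sets, this agrees with the $O(n^3)$ constraints used by RR.

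### 2.2 HYPOTHESES

Formulas below are in conjunctive normal form, with $m$ variables and $\ell$ clauses of any width.

**Hypothesis 1 (CNF)** *For no $\epsilon>0$ can satisfiability be decided in time $2^{(1-\epsilon)m}(m\ell)^{O(1)}$.*

**Hypothesis 2 ($\forall\exists$-CNF)** *For no rational $0<\rho<1$ and no $\epsilon>0$ can the following be decided in time $2^{(1-\epsilon)m}(m\ell)^{O(1)}$: does every assignment to the first $\lceil\rho m\rceil$ variables extend to a satisfying assignment?*

Hypothesis 1 is the unbounded-width form of the Strong Exponential Time Hypothesis (Cygan et al. 2016). Hypothesis 2 is the unbounded-width form of the quantified version used by Bringmann and Chaudhury (2019) and Abboud et al. (2020).

The width matters. The satisfiability algorithms reported in 2026 refute the bounded-width forms but leave Hypothesis 1 open (MIT Hardness Group et al. 2026; Kundu et al. 2026). Hypothesis 2 implies Hypothesis 1 and has been studied less. We know of no algorithm that refutes it.

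Our reductions are deterministic. They also apply to bounded-error algorithms if the hypotheses are assumed for such algorithms.

## 3 A RING OF VECTOR SETS

Fix a formula with clauses $0,\ldots,\ell-1$. Following the usual split-and-list method (Williams 2005), divide its universal variables into $q\ge2$ blocks of $b\ge1$ variables. Each block belongs to one *player*. There are $e$ further, existential, variables.

A partial assignment *satisfies* a clause if it makes one of its literals true. A tuple $\mathbf u=(u_1,\ldots,u_q)$ of block assignments is *answered* by an existential assignment $v$ if together they satisfy the formula. Let $C(v)$ be the set of clauses that $v$ does not satisfy.

Each block assignment will become a vector called a *proposal*. Each $v$ will give rise to vectors called *guards*, which eliminate the tuples that $v$ answers.

The difficulty is to keep $N$ small. If we simply give guards to one player, they can win in combination with the other players' proposals. There may then be about as many winners as tuples. We therefore give guards to all the players and seat them in a ring. A proposal of player $j$ will never win together with a guard of player $j-1$. Consequently, a winner that involves every player will use only proposals or only guards.

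### 3.1 STATES

The states are divided into $G=\ell+qb$ *groups*. Universal variable $y$ has the group $\{(y,0),(y,1)\}$. Clause $r$ has the group $\{(r,1),\ldots,(r,q+1)\}$. State $(r,i)$ stands for the claim that player $i$ is the first to satisfy $r$, with $i=q+1$ meaning that no player does.

An assignment $u$ to block $j$ *excludes* the following states, which form the set $X_j(u)$:

- $(y,1-u(y))$, for each variable $y$ in block $j$;
- $(r,i)$ for all $i>j$, if $u$ satisfies clause $r$;
- $(r,j)$, if $u$ does not satisfy clause $r$.

**Lemma 1** *For every tuple $\mathbf u$, each group has exactly one state outside $\bigcup_jX_j(u_j)$. In the group of clause $r$, that state is $(r,q+1)$ if and only if no $u_j$ satisfies $r$.*

**Proof**: The claim is immediate for variable groups. For clause $r$, let $i$ be the first player to satisfy it, or $q+1$ if there is none. A state $(r,i')$ with $i'<i$ is excluded by player $i'$. One with $i'>i$ is excluded by player $i$. No rule excludes $(r,i)$. □

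### 3.2 WEIGHTS

Guards are built from nonnegative integer weight vectors. Take clause numbers modulo $\ell$, and let $\delta(r,r')$ be the element of $\{1,\ldots,\ell\}$ congruent to $r'-r$. For each existential assignment $v$, we define two kinds of weight vector.

- The vector $\mathrm{closed}(v,r,j)$ is defined for every clause $r$ and $1\le j\le q$. For each $r'\in C(v)$, it gives state $(r',q+1)$ the weight
$$q\,\delta(r,r')+q-j+1. \tag{2}$$
All its other weights are zero.
- The vector $\mathrm{open}(v,r,j)$ is defined for $r\in C(v)$ and $1\le j<q$. Outside the group of $r$, it equals $\mathrm{closed}(v,r,j)$. Within that group, it has weight $q-j+1$ on $(r,1),\ldots,(r,j)$ and on $(r,q+1)$, and zero elsewhere.

Let $\mathcal W_j$ contain the weight vectors with last argument $j$, and put $\mathcal W_0=\mathcal W_q$. Then $|\mathcal W_j|\le2\ell\,2^e$, and every weight is at most $P=q(\ell+1)$. Every weight vector built from $v$ has weight at least 1 on $(r,q+1)$ for all $r\in C(v)$.

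One can picture the players passing a weight vector around the ring and examining one clause on each lap. The vector is open while the current clause still awaits a player who satisfies it. Figure 1 gives the rule by which player $j$, holding assignment $u$, processes $w\in\mathcal W_{j-1}$.

```
HANDOFF(w, j, u)
1  if j = 1
2     then write w as closed(v, r-1, q)
3          pending ← (r ∈ C(v))
4     else write w as closed(v, r, j-1) or open(v, r, j-1)
5          pending ← (w is open)
6  if not pending, or u satisfies clause r
7     then return closed(v, r, j)
8  if j < q
9     then return open(v, r, j)
10 return ⊥
```
Figure 1: Passing a weight vector to the next player. The procedure is used only in the analysis.

The next lemma says that a handoff shrinks every positive weight, except on states that the receiving player excludes.

**Lemma 2** *Let $w\in\mathcal W_{j-1}$, and let $u$ be an assignment to block $j$. At least one of the following holds.*

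1. *Some $w'\in\mathcal W_j$ satisfies $w'(s)\le(1-1/P)\,w(s)$ for all $s\notin X_j(u)$.*
2. *In some group, every state $s\notin X_j(u)$ has $w(s)\ge1$.*

**Proof**: Run HANDOFF, and let $v$ and $r$ be as it defines them. Since $w\le P\mathbf 1$, the first alternative follows if the returned vector $w'$ satisfies
$$w'(s)\le\max(w(s)-1,\,0)\quad\text{for all }s\notin X_j(u). \tag{3}$$

Outside the group of $r$, zero weights stay zero and positive weights fall by one. For $j>1$, this is immediate from Equation 2. For $j=1$, note that $\delta(r-1,r')=\delta(r,r')+1$ whenever $r'\ne r$. A positive weight therefore changes from $q\delta(r,r')+q+1$ to $q\delta(r,r')+q$.

Now consider the group of $r$. Suppose *pending* is false. If $j=1$, then $r\notin C(v)$ and both vectors vanish on the group. If $j>1$, both vectors are closed and Equation 2 again gives Equation 3.

Suppose *pending* is true. Then $w$ has weight $q-j+2$ on $(r,1),\ldots,(r,j-1)$ and on $(r,q+1)$. This includes the case $j=1$, because $\delta(r-1,r)=1$. There are three cases.

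- If $u$ satisfies $r$, then $w'$ is closed. Its only positive weight in the group is on $(r,q+1)$, which lies in $X_j(u)$.
- If $u$ does not satisfy $r$ and $j<q$, then $w'$ is open. The old positive weights fall by one. The only new one is on $(r,j)$, which lies in $X_j(u)$.
- If $u$ does not satisfy $r$ and $j=q$, then $w$ has weight 2 on the whole group except for $(r,q)\in X_j(u)$. This is the second alternative. □

### 3.3 VECTORS

To control the number of sets, fix an integer $p$ with $0\le p\le b$. Player $j$ owns one set $A_{j,\pi}$ for each assignment $\pi$ to the first $p$ variables of its block. Thus $k=q2^p$. Let $Y_j(\pi)$ consist of the $p$ variable states that contradict $\pi$. If $u$ extends $\pi$, then $Y_j(\pi)\subseteq X_j(u)$.

Put $\theta=3P$ and $M=8G\theta(P+1)$. The set $A_{j,\pi}$ contains three kinds of vector:

- the *background vectors*, which are $0$ and, for each group $\Gamma$,
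$$h_\Gamma=\theta\,(3\cdot\mathbf 1-4G\,\mathbf 1_\Gamma);$$
- a *proposal* for each assignment $u$ to block $j$ that extends $\pi$,
$$\alpha_{j,u}=\mathbf 1-M\,\mathbf 1_{X_j(u)};$$
- a *guard* for each $w\in\mathcal W_j$,
$$g_{j,\pi,w}=\theta\,\bigl(\mathbf 1-8G\,(w+\mathbf 1_{Y_j(\pi)})\bigr).$$

Each set has at most $G+1+2^{b-p}+2\ell\,2^e$ vectors. For fixed $q$, the number of states and the magnitudes of all entries are polynomial in $b$ and $\ell$.

## 4 COUNTING THE WINNERS

Fix a regular information state $x$. Call a set *active* if its best vector is not a background vector. That best vector has value at least $0$, because the set contains $0$. Its value is at most $\theta$, by the definitions of proposals and guards. Comparing it with $h_\Gamma$ and with $0$ gives three facts:
$$x(\Gamma)\ge\frac1{2G}\ \text{ for all groups }\Gamma,\quad\text{if any set is active;} \tag{4}$$
$$x(X_j(u))\le\frac1M,\quad\text{if }\alpha_{j,u}\text{ is best in its set;} \tag{5}$$
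$$x\cdot w+x(Y_j(\pi))\le\frac1{8G},\quad\text{if }g_{j,\pi,w}\text{ is best in its set.} \tag{6}$$

Each player has at most one active set. To see this, suppose $A_{j,\pi}$ and $A_{j,\pi'}$ are both active, and choose a variable on which $\pi$ and $\pi'$ differ. Its group lies within $Y_j(\pi)\cup Y_j(\pi')$. By Equations 5 and 6, the group has probability at most $1/(4G)$, contradicting Equation 4.

We say that a player is *idle* if it has no active set. Otherwise it *proposes* or *guards*, according to the best vector of its active set.

**Lemma 3** *If player $j$ proposes at $x$, then player $j-1$ does not guard at $x$. Here player $0$ is player $q$.*

**Proof**: Suppose $\alpha_{j,u}$ is best in $A_{j,\pi}$, while player $j-1$ uses a guard with weight vector $w$. Apply Lemma 2 to $w$ and $u$.

Under the second alternative, Equations 4 and 5 give $x\cdot w\ge1/(2G)-1/M>1/(8G)$. This contradicts Equation 6.

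Under the first alternative, Equations 5 and 6 give
$$x\cdot w'+x(Y_j(\pi))\le\Bigl(1-\frac1P\Bigr)x\cdot w+(P+1)\,x(X_j(u))\le\frac{1-1/P}{8G}+\frac{P+1}M .$$
Therefore
$$x\cdot g_{j,\pi,w'}\ge\frac\theta P-\frac{8G\theta(P+1)}M=2 .$$
But $x\cdot\alpha_{j,u}\le1$, so the proposal is not best in $A_{j,\pi}$. □

Call a winner *full* if it arises at a regular information state where every player proposes. Fullness can be read from the vector itself. Every entry of a proposal is congruent to 1 modulo $\theta$, and every entry of any other input vector is a multiple of $\theta$. A winner uses at most $q<\theta$ proposals. It is therefore full exactly when its entries are congruent to $q$ modulo $\theta$.

**Lemma 4** *A full winner with proposals $u_1,\ldots,u_q$ exists if and only if no $v$ answers $\mathbf u$. If $p+e\le b$, the number of winners that are not full is at most*
$$(G+1)\Bigl(q\,(4\ell\,2^b)^{q-1}+(2\ell\,2^{p+e})^q\Bigr). \tag{7}$$

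**Proof**: Suppose the players propose $\mathbf u$ at $x$, and $v$ answers $\mathbf u$. Let $w=\mathrm{closed}(v,0,1)$. Each clause of $C(v)$ is satisfied by some $u_j$, so $w$ is supported on $\bigcup_jX_j(u_j)$. Let $\pi$ be the prefix of $u_1$. Equation 5 gives
$$x\cdot w+x(Y_1(\pi))\le\frac{qP+1}M\le\frac{q(P+1)}M .$$
Hence $x\cdot g_{1,\pi,w}\ge\theta-q>1$. This guard beats the proposal of player 1, a contradiction.

Conversely, suppose no $v$ answers $\mathbf u$. Let $x$ be uniform on the $G$ states left by Lemma 1. We evaluate each kind of vector at $x$.

- Every $h_\Gamma$ has value $-\theta$.
- Each $\alpha_{j,u_j}$ has value 1. Any other proposal excludes a variable state of probability $1/G$, so its value is negative.
- For every $v$, some clause $r\in C(v)$ is satisfied by no player, so $(r,q+1)$ has probability $1/G$. Thus $x\cdot w\ge1/G$ for every weight vector $w$, and every guard has negative value.

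So $x$ is regular, and $\sum_j\alpha_{j,u_j}$ is a full winner.

For the count, observe that at a regular $x$ all inactive sets choose the same background vector. A winner is determined by that vector and by what each player does. A player has at most $1+2^b+2\ell\,2^{p+e}\le4\ell\,2^b$ possibilities. The first term of Equation 7 therefore covers the winners with an idle player.

If no player is idle and one proposes, then applying Lemma 3 around the ring shows that all propose. In the only remaining case all players guard, and the second term covers it. □

## 5 LOWER BOUNDS

In the proofs of this section, "poly" denotes a factor $(m\ell)^{O(1)}$. We may assume throughout that $\eta<1$.

### 5.1 THE COST OF EACH WINNER

**Theorem 1** *Assume Hypothesis 2. Fix integers $\kappa\ge0$ and $q\ge\kappa+2$, and a real $\eta>0$. No algorithm prunes every cross sum of at most $qn^\kappa$ sets, each of at most $n$ vectors, in time*
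$$O^*\Bigl(N\,n^{\kappa+2-(\kappa+1)/q-\eta}+n^{q(\kappa+1)}\Bigr).$$
*In particular, for every fixed $k\ge2$, time $O^*(Nn^{2-1/k-\eta}+n^k)$ is impossible.*

**Proof**: Let $\mu=(\kappa+1)q^2+q-\kappa-1$ and $\rho=(\kappa+1)q^2/\mu$, so that $0<\rho<1$. Given an instance of the problem in Hypothesis 2, put $i=\lceil m/\mu\rceil$ and
$$b=(\kappa+1)qi,\qquad p=\kappa qi,\qquad e=(q-\kappa-1)i .$$
After adding fewer than $\mu$ unused variables, we have $qb$ universal and $e$ existential variables, and $m=qb+e=\mu i$.

Build the sets of Section 3, in time $2^b\,\mathrm{poly}$. Since $b-p=qi$ and $e\le qi$, we may take $n=(G+2+2\ell)2^{qi}$. The number of sets is $q2^p\le qn^\kappa$.

The parameters satisfy $q(p+e)=(q-1)b$. If the quantified formula is true, Lemma 4 shows that there are no full winners. Then $N\le N_0$, where $N_0=2^{(q-1)b}\,\mathrm{poly}$ is the value of Equation 7.

Run the supposed algorithm for as long as its time bound allows with $N_0$ winners. If it has not stopped, the quantified formula is false. If it stops, the formula is true exactly when no output vector is full, which we test by residues modulo $\theta$.

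Because $qi\,(\kappa+2-(\kappa+1)/q)=b+e$, the total time is
$$\bigl(2^{(q-1)b+b+e-\eta qi}+2^{qb}\bigr)\,\mathrm{poly}=\bigl(2^{m-\eta qi}+2^{m-e}\bigr)\,\mathrm{poly}.$$
Both $qi$ and $e$ are fixed positive fractions of $m$. This contradicts Hypothesis 2. The last statement is the case $\kappa=0$, $q=k$. □

As $q$ grows, the exponent approaches $\kappa+2$, which is that of $kn^2$ when $k=n^\kappa$. The additive term also absorbs any fixed polynomial in the input size. Thus, for every constant $c$, Hypothesis 2 rules out each of
$$O^*(Nk^cn^{2-\eta}),\qquad O^*(Nk^{1-\eta}n^c),\qquad O^*\bigl(N(kn+n^2)\bigr),$$
even after polynomial-time preprocessing. For these take $\kappa=0$, $\kappa>c/\eta$, and $\kappa=1$, respectively, with $q$ large.

### 5.2 THE WORST CASE

When $N$ is unrestricted, the same construction needs only the weaker hypothesis.

**Theorem 2** *Assume Hypothesis 1. For fixed $k\ge2$ and $\eta>0$, no algorithm prunes every cross sum of $k$ sets of at most $n$ vectors in time $O^*(n^{k+1-\eta})$.*

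**Proof**: Pad the formula so that $m=(k+1)b$. Use $q=k$, $p=0$, and $e=b$, which gives $n=2^b\,\mathrm{poly}$.

By Lemma 4, the full winners are the sums $\sum_j\alpha_{j,u_j}$ over unanswered tuples. Distinct tuples give sums that differ on a variable state. The formula is therefore satisfiable exactly when there are fewer than $2^{kb}$ full winners. The supposed algorithm decides this in time $2^{m-\eta b}\,\mathrm{poly}$. □

This matches the upper bound of Section 2.1. In particular, under Hypothesis 1, the cubic cost of RR on two sets has the optimal exponent.

### 5.3 THE NUMBER OF LINEAR PROGRAMS

Hypothesis 1 also gives an output-sensitive bound. It amounts to one full dot product for each of the $Nkn$ linear programs in the analysis of incremental pruning.

**Theorem 3** *Assume Hypothesis 1. Fix integers $\kappa\ge0$ and $q\ge2$, and reals $\lambda,\eta>0$. Consider cross sums of at most $qn^\kappa$ sets of at most $n$ vectors, with at most $n^\lambda$ states and entries of magnitude at most $n$. No algorithm prunes all of them in time $O(Nn^{\kappa+1+\lambda-\eta}+n^{q(\kappa+1)})$.*

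**Proof**: By decreasing $\lambda$ and $\eta$ by the same small amount, we may assume that $\lambda$ is rational.

Modify the construction by deleting the guards and adding one more group, with a state for each existential assignment $v$. Now $G=\ell+qb+1$, and no player excludes a new state. For each clause $r$, let $B_r=\{v:r\in C(v)\}$ and $R_r=\{(r,1),\ldots,(r,q)\}$. Add to every set the background vectors
$$f_r=\theta\,\bigl(8G\ell\,(\mathbf 1_{B_r}-\mathbf 1_{R_r})-\mathbf 1\bigr).$$
Equations 4 and 5 still hold, as do the limit of one active set per player and the residue test.

Suppose the players propose $\mathbf u$ at $x$. Then $x\cdot f_r\le\theta$, so $x(B_r)\le x(R_r)+1/(4G\ell)$. If no player satisfies $r$, Lemma 1 and Equation 5 give $x(R_r)\le q/M$. The sets $B_r$ for all such clauses have total probability at most $\ell q/M+1/(4G)<1/(2G)$. By Equation 4, some $v$ lies in none of them, and this $v$ answers $\mathbf u$.

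Conversely, suppose $v$ answers $\mathbf u$. Let $x$ be uniform on $v$ and the states left by Lemma 1. Then $x(B_r)\le x(R_r)$ for every $r$, so every nonzero background vector has negative value. As in Lemma 4, $\sum_j\alpha_{j,u_j}$ is a full winner.

Thus a full winner exists exactly when the formula is satisfiable. Every other winner has an idle player, so there are at most $2^{(q-1)b}\,\mathrm{poly}$ of them.

Take $p=\kappa i$, $b=(\kappa+1)i$, and $e=\lfloor\lambda i\rfloor$, for the least $i$ with $qb+e\ge m$, and pad the formula. The size restrictions hold with $n=2^i(m\ell)^c$ for a large enough constant $c$. Building the instance takes time $2^{b+e}\,\mathrm{poly}$. Running the supposed algorithm with a time limit, as in Theorem 1, decides satisfiability in time $(2^{m-\eta i}+2^{m-e}+2^{b+e})\,\mathrm{poly}$. This contradicts Hypothesis 1. □

## 6 FROM CROSS SUMS TO POMDPS

In a dynamic-programming update, the sets to be summed are images of one input set $S$. With a single action, zero rewards, and discount $\gamma$, the set for observation $z$ is obtained by purging the vectors
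$$\tau(\beta,z)(s)=\gamma\sum_{s'}\beta(s')\Pr(z\mid s')\Pr(s'\mid s),\qquad\beta\in S.$$
The following lemma shows that this structure does not make the problem easier.

**Lemma 5** *Let $A_0,\ldots,A_{k-1}$ be sets of vectors over $d$ states, with $k\ge2$. There are a one-action POMDP with $k$ observations and $d+2\lceil\log_2k\rceil$ states, and a set $S$ of $\sum_z|A_z|$ vectors, for which the set of observation $z$ is $\mathrm{purge}(A_z)$ with one coordinate repeated.*

**Proof**: Let $t=\lceil\log_2k\rceil$. Add a state $[i,c]$ for each bit position $0\le i<t$ and bit $c$.

From an original state, the process stays put with probability $1/2$ and moves to each new state with probability $1/(4t)$. Every new state has the same transition distribution as one fixed original state $s_0$. Original states emit a uniformly random observation. State $[i,c]$ emits a uniformly random observation among those whose bit $i$ is $c$, of which there is at least one. Rewards are zero and $\gamma=1/2$.

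Let $R$ bound the magnitudes of the input entries, and put $K=8tk(2R+1)$. For each $\alpha\in A_z$, place in $S$ a vector $\alpha^z$. It equals $4k\alpha$ on the original states, $-K$ on the new states that contradict a bit of $z$, and $0$ on the other new states.

At an original state $s$, we have $\tau(\alpha^z,z)(s)=\alpha(s)$. If $z'\ne z$, some new state contradicts $z$ and emits $z'$ with probability at least $1/k$. Hence
$$\tau(\alpha^z,z')(s)\le\alpha(s)-\frac K{8tk}<-R .$$
At the new states, all these vectors repeat their entry at $s_0$. So for each observation, the images of vectors from the other sets are strictly dominated, and the claim follows. □

Repeating a coordinate does not affect which vectors win. With the transition matrix stored sparsely, the POMDP and $S$ can be written down in time nearly linear in the size of the sets.

All three theorems therefore apply to exact updates of one-action POMDPs, with $n$ bounding the size of each observation's set and $|S|\le kn$. Theorems 1 and 2 also apply to algorithms that require purged input. Purging it takes time $O^*((kn)^2)$, which those reductions can afford.

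## 7 DISCUSSION & CONCLUSIONS

RR improves on basic incremental pruning by comparing each candidate with fewer vectors. Under Hypothesis 2, this line of improvement cannot lower the exponents in $Nkn^2$. Smaller comparison sets may exist, but the time needed to find them must then make up the difference. The same applies to methods that exchange constraints for dot products, such as constraint generation (Walraven & Spaan 2017).

There is a reason for the quantified hypothesis in Theorem 1. Given suitable hints, a claimed output $W$ can be checked in time $O^*(Nkn)$. For each member of $W$, the hints supply a regular information state at which it wins. For each way of changing one of its summands, they supply a convex combination of at most $d+1$ members of $W$ that dominates the result. As in the witness algorithm, the best member of $W$ at any $x$ then cannot be improved in any summand, so $W$ is complete. A deterministic reduction proving Theorem 1 from Hypothesis 1 would therefore give nondeterministic proofs of unsatisfiability that beat exhaustive search. This is the obstacle identified by Carmosino et al. (2016).

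For each fixed $k$, a factor of $n^{1/k}$ still separates Theorem 1 from the upper bound. It comes from the winners in which every player guards, since these force us to use somewhat fewer guards than proposals. The simplest unresolved case has two sets and about $n$ winners, where Hypothesis 2 places the exponent between $5/2$ and $3$. Our reductions also need the number of states to grow, and they say nothing about POMDPs in which it is a small constant.
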